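\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,booktabs}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bb}{\mathbf b}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\hat}{\widehat}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Efficient improper learning of multi-index models\\ with an unknown link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

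\begin{abstract}
We study online regression with the squared loss against multi-index models $x\mapsto f(Wx)$. The matrix $W\in\R^{r\times d}$ and the link $f:\R^r\to\R^K$ are both unknown, and the data are arbitrary. The problem is not convex. Even for $r=K=1$, existing polynomial-time methods either assume a well-specified model or only approximate the optimal loss.

We show that neither concession is needed when the link is smooth and has a Lipschitz inverse. For links with $s>2+r/2$ derivatives, a deterministic improper algorithm has regret $O(d\log n+n^{r/(2s+r)})$, whatever the number of outputs $K$. Suitably tuned, it is minimax optimal up to a constant for all $n$ and all $d,K\ge r$. Its running time is polynomial in $n,d,K$, with absolute exponents. If learning parities with noise is hard, neither assumption on the link can be removed.
\end{abstract}

\section{Introduction}

Online regression is played over $n$ rounds. In round $t$ a forecaster sees an input $x_t\in\R^d$, announces $\hat y_t\in\R^K$, and then observes the output $y_t\in\R^K$. The data are bounded but otherwise arbitrary, and they may be chosen in reaction to the forecasts. We compare the forecaster with \emph{multi-index models}, which compute a small number $r$ of linear scores and pass them through a nonlinear \emph{link}. The regret is
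\begin{equation}\label{eq:regret}
R_n(f,W)=\sum_{t=1}^n\|\hat y_t-y_t\|^2-\sum_{t=1}^n\|f(Wx_t)-y_t\|^2,
\end{equation}
and it should be small for all matrices $W$ and all links $f$ in a nonparametric class. The case $r=K=1$ with $f$ increasing is the single-index model. With one-hot outputs, \eqref{eq:regret} is the Brier regret of multiclass classification with a learned link.

\medskip
The forecaster may be \emph{improper}: its prediction need not be a multi-index function of $x_t$. Logistic regression shows how much this freedom is worth. Proper algorithms with logarithmic regret pay a constant exponential in the norm of the comparator \cite{HKL}, while improper ones do not \cite{FKLMS}. J\'ez\'equel, Gaillard and Rudi \cite{JGR} made this gain efficient. Their algorithm AIOLI replaces the loss by a quadratic surrogate adapted to its own prediction, and computes that prediction using virtual labels. They asked for which classes of functions such devices improve the guarantees. Later work treated several classes and better sampling schemes \cite{JGR2,AKZ,DCZ}, always for a known link and a loss that is convex in the parameter.

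With an unknown link, convexity is lost and the difficulty becomes computational. Optimal rates can be obtained by aggregation or chaining \cite{GL,RS}, but these arguments use nets of size exponential in $d$. Efficient methods are mostly for $r=K=1$ and i.i.d.\ data. Write $\OPT$ for the risk of the best model. Isotron \cite{KS,KKKS} reaches $\OPT+\epsilon$ if the model is well specified. Without this assumption, \cite{GGKS} reach $O(\sqrt{\OPT})+\epsilon$ for monotone Lipschitz links, and $O(\OPT)+\epsilon$ for bi-Lipschitz links. Constant factors are known for wider classes of links when the inputs are log-concave or Gaussian \cite{ZWDD,WZDD}. Polynomial kernels \cite{SSS,GKKT} do reach $\OPT+\epsilon$, but for links of finite smoothness their cost is exponential in a power of $1/\epsilon$. Lower bounds for the ReLU are commonly read as evidence that $\OPT+\epsilon$ is out of reach in polynomial time (see the discussion in \cite{GGKS}).

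\medskip
Can an efficient forecaster nevertheless compete exactly with every smooth link, at the statistically optimal rate, with no assumption on the data?

\paragraph{Contributions} We show that it can, provided that the link is stably injective. We introduce PISTOU (Projected Improper Self-consisTent OUtputs), a deterministic algorithm with regret
\[
O\big(d\log n+n^{r/(2s+r)}\big)
\]
against all such links of Sobolev smoothness $s$ (Theorem~\ref{thm:main}). The bound does not depend on $K$, and the running time is polynomial (Theorem~\ref{thm:time}). A matching lower bound identifies the minimax regret (Proposition~\ref{prop:minimax}). We know of no published polynomial-time guarantee of the form $\OPT+\epsilon$ for an unknown link of finite smoothness, even when $r=K=1$. Table~\ref{tab} compares the guarantees. The theorem also covers additive models with an unknown link, and well-conditioned networks of any width whose first layer has low rank (Section~\ref{sec:ext}).

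The efficient methods cited above allow links with kinks or flat parts, and ours does not. Proposition~\ref{prop:lpn} shows that these two features are real obstacles to exact learning.

The proof rests on two ideas. The first is a surrogate adapted to a \emph{virtual output} $m$. Injectivity lets us read an approximate score off $m$ and expand the link around that score. The discrepancy $f(Wx)-m$ then becomes a sum of products. In each product, one factor belongs to a small linear class and vanishes when $m=f(Wx)$. The other belongs to a very large linear class, but has bounded norm. The second idea is a forecaster that pays for the dimension of the small class and only for the norm in the large one.

Several tools are borrowed. Prediction-dependent surrogates and virtual labels come from \cite{JGR}. Choosing a forecast that neutralizes a test is defensive forecasting \cite{VTS}, and replacing an exact fixed point by a distribution follows \cite{EVI,FP}. Tests that depend on the forecast are central to omniprediction \cite{GKRSW,GGKS}, where the negative term of the regret identity~\eqref{eq:identity} has also been used for fast rates \cite{LLR}. We further use polynomial kernels \cite{SSS}, the log-determinant analysis of ridge regression \cite{Vovk,AW}, dyadic chaining \cite{GG}, and sign projections \cite{AMS}, which we apply to a manifold in the spirit of \cite{BW}.

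\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Method & Data & Unknown link & Risk & Time\\
\midrule
Aggregation \cite{GL} & well specified & smooth, scalar & minimax rate & exponential in $d$\\
Isotron \cite{KS,KKKS} & well specified & monotone, scalar & $\OPT+\epsilon$ & polynomial\\
Omniprediction \cite{GGKS} & i.i.d. & monotone, scalar & $O(\sqrt{\OPT})+\epsilon$ & polynomial\\
\cite{ZWDD,WZDD} & structured inputs & monotone, scalar & $O(\OPT)+\epsilon$ & polynomial\\
Kernels \cite{SSS,GKKT} & i.i.d. & smooth & $\OPT+\epsilon$ & $e^{\poly(1/\epsilon)}$\\
PISTOU & adversarial & smooth, injective & minimax rate & polynomial\\
\bottomrule
\end{tabular}
\caption{Guarantees for the squared loss with an unknown link.}\label{tab}
\end{table}

\paragraph{Setting and notation} We assume $\|x_t\|\le1$ and $\|y_t\|\le1$. Vectors, matrices and tensors carry the Euclidean (Frobenius) norm unless stated otherwise. The canonical basis vectors of any coordinate space are $\bb_1,\bb_2,\dots$, and $\cB_R$ is the closed ball of radius $R$ in $\R^r$. For a vector-valued function $q$ on $\Omega\subset\R^r$, let $\|q\|_{H^s(\Omega)}^2=\sum_{|\beta|\le s}\int_\Omega\|\partial^\beta q\|^2$.

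Fix integers $r\ge1$ and $s>2+r/2$, and a real $L\ge1$. The reference class $\cF(r,s,L)$ consists of the pairs $(f,W)$, with $f:\cB_2\to\R^K$ continuous and $W\in\R^{r\times d}$, such that
\begin{equation}\label{eq:class}
\|W\|_{\rm op}\le1,\qquad \|f\|_{H^s(\cB_2)}\le L,\qquad \|f(z)-f(z')\|\ge\frac{\|z-z'\|}{L}\quad\text{for all }z,z'\in\cB_2 .
\end{equation}
Other bounds on $x_t$, $y_t$ or $W$ can be absorbed in $L$ by rescaling. For $r=K=1$, the last condition says that $|f'|\ge1/L$. For $K\ge2r+1$, a generic smooth link satisfies it for some $L$, by Whitney's embedding theorem.

The letters $c,C$ and the notation $O(\cdot)$ hide positive constants that depend only on $(r,s,L)$ and may change from line to line. We write
\[
\nu_n=n^{r/(2s+r)},\qquad \Gamma_n(\lambda)=\log\det\Big(\Id+\frac1\lambda\sum_{t=1}^nx_tx_t^\top\Big).
\]

\section{Main contributions}

Section~\ref{sec:algo} defines the algorithm, Section~\ref{sec:regret} states its regret, and Section~\ref{sec:impl} gives its cost.

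\subsection{PISTOU: an algorithm for unknown links}\label{sec:algo}

The algorithm never estimates $f$ or $W$. It learns how to correct a candidate output $m$ given the input $x$, and applies the correction repeatedly. It takes the horizon $n$ and a parameter $\lambda\ge1$. It also uses integers $k,\kappa$ and reals $h,C_0>0$. These four depend only on $(r,s,L)$ and are fixed in the appendices.

\paragraph{Projections} Take a list of $O(K^2)$ matrices $\Pi\in\{\pm k^{-1/2}\}^{k\times K}$ such that the entries of a uniformly chosen member have unbiased, $4$-wise independent signs. An explicit list is given in \cite{ABI}. We write $\E_\Pi$ for the average over the list.

\paragraph{Features} Tile $\R^k$ by half-open cubes of side $h$. A \emph{chart} is a pair $(Q,I)$, where $Q$ is a tile that meets the centered ball of radius $C_0$ and $I\subset\{1,\dots,k\}$ has $r$ elements. Let $p_I$ and $Q_I$ denote the projections of $p\in\R^k$ and of $Q$ on the coordinates in $I$.

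For $0\le j\le J=\lceil\log_2n\rceil$, split $Q_I$ into $2^{jr}$ equal half-open cubes $D$, with lower corners $o_D$. The vector $\psi_j(p)$ has one coordinate
\[
\one\{p\in Q,\ p_I\in D\}\,\Big(\frac{p_I-o_D}{2^{-j}h}\Big)^{\beta}
\]
for each chart, each such cube $D$, and each multi-index $|\beta|<s$. It has dimension $O(2^{jr})$ and $O(1)$ nonzero coordinates, all in $[0,1]$. Define positive weights by
\[
\omega_j^2=\max\big\{2^{-2js},\ n^{-1/2}\,2^{-j(s-r/2)}\big\}.
\]
For each $\Pi$, with $p=\Pi m$, the small and the large feature vectors are
\begin{align}
u(x,m)&=\Big(1,\ \ \lambda^{-1/2}\psi_0(p)\otimes x,\ \ \big(\omega_j\psi_j(p)\big)_{0\le j\le J}\Big),\label{eq:u}\\
\phi(x,m)&=\Big(1,\ \big(2^{-j}\psi_j(p)\big)_{0\le j\le J}\Big)\otimes(1,x)^{\otimes\kappa}.\label{eq:phi}
\end{align}
The first coordinate of $\phi$ is $\bb_1^\top\phi=1$. Since $\sum_j\omega_j^2=O(1)$, there is a constant $G$ such that $\|u\|^2+1\le G^2$ and $\|\phi\|\le G$ whenever $\|x\|\le1$.

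A parameter is a pair $w=(M,a)$. Here $a\in\R$, and $M$ is a linear map that sends $u$ to a matrix with $K$ rows and $\dim\phi$ columns. We set
\[
\Phi(x,m)\,w=Mu(x,m)+a\,m\,\bb_1^\top .
\]
The dependence of $u,\phi,\Phi$ on $\Pi$ is left implicit.

\paragraph{Prediction} Round $t$ produces $n$ virtual outputs $m_{t,1},\dots,m_{t,n}$. We write $\E_t$ for the average of a function of $(x,m,y)$ over the $n$ triples $(x_t,m_{t,i},y_t)$. At the start of round $t$, PISTOU solves one ridge regression for each $\Pi$:
\begin{equation}\label{eq:ridge}
\hat w_t^\Pi=\argmin_w\Big\{\sum_{t'<t}\E_{t'}\big\|\Phi w-(y-m)\phi^\top\big\|^2+4G^2\|w\|^2\Big\}.
\end{equation}
On receiving $x_t$, it forms the correction
\begin{equation}\label{eq:S}
S_t(m)=\E_\Pi\Big[\big(\Phi(x_t,m)\,\hat w_t^\Pi\big)\,\phi(x_t,m)\Big]\in\R^K .
\end{equation}
With $\operatorname{proj}$ the projection on the unit ball, it then computes
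\begin{equation}\label{eq:iter}
m_{t,1}=0,\qquad m_{t,i+1}=\operatorname{proj}\Big(m_{t,i}+\frac{S_t(m_{t,i})}{2G^2}\Big),\qquad \hat y_t=\frac1n\sum_{i=1}^nm_{t,i}.
\end{equation}

\subsection{Optimal regret without convexity}\label{sec:regret}

\begin{theorem}\label{thm:main}
Let $r\ge1$ and $s>2+r/2$ be integers, and let $L\ge1$. There is a constant $C=C(r,s,L)$ with the following property. For all $n,d,K\ge1$, all $\lambda\ge1$, and every sequence with $\|x_t\|,\|y_t\|\le1$, PISTOU satisfies
\[
R_n(f,W)\le C\big(\lambda+\Gamma_n(\lambda)+n^{r/(2s+r)}\big)\qquad\text{for all }(f,W)\in\cF(r,s,L).
\]
In particular, the choice $\lambda=\bar d:=\min\{d,\lfloor\sqrt n\rfloor\}$ gives
\begin{equation}\label{eq:rate}
R_n(f,W)\le C\Big(\bar d\,\log\Big(1+\frac n{\bar d^{\,2}}\Big)+n^{r/(2s+r)}\Big).
\end{equation}
\end{theorem}

The first term of \eqref{eq:rate} is the regret of linear regression. The second is the regret of nonparametric regression in $r$ variables. So not knowing both $W$ and $f$ costs only the sum of the two separate prices, even in polynomial time. The constant $C$ is large. In contrast with logistic regression, polynomial dependence on $L$ in both regret and time is ruled out by Proposition~\ref{prop:lpn}. The full proof of the theorem is in Appendices~\ref{app:main} and~\ref{app:lemmas}.

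\paragraph{Sketch of proof} Put $e=f(Wx)-m$. By Jensen's inequality and expansion of the square,
\begin{equation}\label{eq:identity}
R_n(f,W)\le\sum_{t=1}^n\E_t\big[\|m-y\|^2-\|f(Wx)-y\|^2\big]=\sum_{t=1}^n\E_t\big[2\langle y-m,e\rangle-\|e\|^2\big].
\end{equation}

\emph{Step 1.} For most $\Pi$, there is a parameter $w$ with $\|w\|^2=O(\lambda+\nu_n)$ such that $(\Phi w)\phi$ equals $e$ up to a small multiple of $\|\Pi e\|^2$. Moreover, the matrix $\Phi w$ has norm of order $\|e\|+\|\Pi e\|$.

\emph{Step 2.} The iteration \eqref{eq:iter} makes the residuals $y-m$ almost uncorrelated with every function $(\Phi w)\phi$. The correlation is bounded by $O(\Gamma_n(\lambda)+\nu_n+\|w\|^2)$ plus a small multiple of $\sum_t\E_t\|\Phi w\|^2$.

Since $\E_\Pi\|\Pi e\|^2=\|e\|^2$, the negative term in \eqref{eq:identity} absorbs the errors of both steps.\hfill$\blacksquare$

\subsection{Efficient implementation}\label{sec:impl}

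The vector $\phi$ has more than $d^\kappa$ coordinates, but only its inner products are needed.

\begin{lemma}\label{lem:kernel}
Fix $\Pi$ and $t$. Index the triples of the previous rounds by $i$, and let $u_i,\phi_i$ be their features. Put $H=\big((\langle u_i,u_{i'}\rangle)_{i,i'}+4G^2n\,\Id\big)^{-1}$ and
\[
\hat a=\frac{\sum_{i,i'}H_{ii'}\langle m_i,\,y_{i'}-m_{i'}\rangle}{1+\sum_{i,i'}H_{ii'}\langle m_i,m_{i'}\rangle}.
\]
Then, for any $(x,m)$ and with $\alpha=H(\langle u_i,u\rangle)_i$,
\[
(\Phi\hat w_t^\Pi)\phi=\hat a\,m+\sum_i\alpha_i\big(\langle\phi_i,\phi\rangle(y_i-m_i)-\hat a\,m_i\big).
\]
\end{lemma}

\begin{theorem}[Efficient implementation]\label{thm:time}
PISTOU accesses the inputs only through their inner products. It can be run exactly with $O(n^2d+K^2n^6+K^3n^4)$ arithmetic operations in total.
\end{theorem}

Both statements are proved in Appendix~\ref{app:impl}. The exponents do not depend on $r$, $s$ or $L$.

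\section{Key ideas of the analysis}

\subsection{Linearizing the link around a virtual output}

Consider first $r=K=1$. Let $z=Wx$, $\zeta=f^{-1}(m)$ and $\Delta=z-\zeta$. Taylor's formula gives
\[
f(z)-m=\Delta\cdot\big[f'(\zeta)+\Delta\,V(\zeta,z)\big]
\]
for a continuous function $V$. The factor $\Delta=Wx-f^{-1}(m)$ is \emph{linear} in the unknown pair $(W,f^{-1})$. The slope $f'(\zeta)$ is a function of $m$ alone. Only $V$ is nonlinear in $x$. It is multiplied by $\Delta^2$, which is comparable to the negative term in \eqref{eq:identity}. It is therefore enough to approximate $V$ to \emph{constant} accuracy, and a polynomial of constant degree does so. Approximating $f$ itself would require a degree that grows with $n$.

When $K>r$, the point $m$ need not lie on the unknown manifold $f(\cB_2)$, and a grid in $\R^K$ would be too large. The projections reduce the ambient dimension to a constant. Call $\Pi$ \emph{good for $f$} if $g=\Pi f$ satisfies
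\[
\|g\|_{H^s(\cB_2)}\le3L\qquad\text{and}\qquad\|g(z)-g(z')\|\ge\frac{\|z-z'\|}{2L}\quad\text{for all }z,z'\in\cB_2 .
\]

\begin{lemma}\label{lem:proj}
If $k$ is a large enough constant, then for every link $f$ satisfying \eqref{eq:class}, at least three quarters of the matrices $\Pi$ are good for $f$.
\end{lemma}

For a good $\Pi$, the manifold $g(\cB_2)$ is locally a graph over some $r$ of the $k$ coordinates. The charts list all the possibilities. This is why the exponent of the regret involves only $r$.

\begin{lemma}\label{lem:lin}
The constants $h,\kappa,C_0$ can be chosen so that the following holds. Let $(f,W)\in\cF(r,s,L)$ and let $\Pi$ be good for $f$. There is a parameter $w$ with $\|w\|^2\le C(\lambda+\nu_n)$ such that, for all $\|x\|,\|m\|\le1$ and $e=f(Wx)-m$,
\[
\big\|(\Phi w)\phi-e\big\|\le\frac{\|\Pi e\|^2}{64}+\frac Cn,\qquad\qquad\|\Phi w\|\le C\Big(\|e\|+\|\Pi e\|+\frac1n\Big).
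\]
\end{lemma}

\subsection{Self-consistent outputs}

Regressing $y-m$ on the products $u\otimes\phi$ would cost the effective dimension of these products, which is far too large. In \eqref{eq:ridge} the vector $\phi$ is instead attached to the \emph{label}. The regret of ridge regression depends on the norm of the labels and not on their dimension, so only $u$ is paid for. In exchange, the comparator is penalized by the norm of the whole matrix $\Phi w$. The second inequality of Lemma~\ref{lem:lin} controls exactly this norm.

Define the best gain in hindsight by
\begin{equation}\label{eq:Psi}
\Psi_t^\Pi=\max_w\Big\{\sum_{t'\le t}\E_{t'}\big[2\langle y-m,(\Phi w)\phi\rangle-\|\Phi w\|^2\big]-4G^2\|w\|^2\Big\}\ \ge0 .
\end{equation}
The iteration \eqref{eq:iter} leaves almost nothing for the current correction to gain, whatever $y_t$ turns out to be. This keeps the average of \eqref{eq:Psi} small.

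\begin{lemma}\label{lem:pot}
For every sequence of observations, $\E_\Pi\Psi_n^\Pi\le C(\Gamma_n(\lambda)+\nu_n)$.
\end{lemma}

\section{Extensions}\label{sec:ext}

\subsection{Non-parametric indices}

The algorithm and $\Gamma_n(\lambda)$ depend on the inputs only through their Gram matrix. Theorem~\ref{thm:main} therefore holds for inputs in the unit ball of a Hilbert space: restrict $W$ to the span of $x_1,\dots,x_n$. Each index may thus be a function in a reproducing kernel Hilbert space.

For example, consider additive models $f(g_1(x_1)+\dots+g_d(x_d))$ on $[0,1]^d$, with $d$ fixed and each $g_l$ in a ball of $H^s([0,1])$. Extend each $g_l$ to a $2\pi$-periodic function. The index is then a bounded linear form of the features $(1+i)^{-s}(\cos ix_l,\sin ix_l)$, $i\ge0$. Hadamard's inequality gives $\Gamma_n(\lambda)=O(d\,(n/\lambda)^{1/(2s)})$ for $\lambda\le n$. With $\lambda=n^{1/(2s+1)}$, the regret is of order $n^{1/(2s+1)}$. This corresponds to the rate that \cite{HM} obtained for a well-specified model with a non-convex estimator.

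\subsection{Networks with a low-rank first layer}

\begin{corollary}
Fix a depth $\ell$, a rank $r$, and reals $B\ge1$ and $\epsilon>0$. Consider all networks
\[
x\mapsto\tanh\big(W_\ell\tanh(\cdots W_2\tanh(W_1x))\big)\in\R^K
\]
with widths at least $r$, such that $\operatorname{rank}W_1\le r$, $\|W_1\|_{\rm op}\le B$, and $\|v\|/B\le\|W_lv\|\le B\|v\|$ for all $v$ and all $l\ge2$. Against this class, PISTOU has regret at most $C_{\ell,r,B,\epsilon}(d\log(1+n)+n^\epsilon)$ and runs in polynomial time.
\end{corollary}

\begin{proof}
Write $W_1=BUW$, where $U$ has $r$ orthonormal columns and $\|W\|_{\rm op}\le1$. Let $f(z)$ be the output obtained from the first pre-activation $BUz$. On $\cB_2$ all pre-activations have norm at most $2B^\ell$, so $\tanh'$ is bounded below on the relevant range. The $j$-th derivative of the coordinatewise map $\tanh$, as a multilinear map, has operator norm at most $\sup|\tanh^{(j)}|$ in every dimension. By the chain rule, \eqref{eq:class} holds for each $s$ with an $L$ that does not depend on the widths. Apply Theorem~\ref{thm:main} with $s$ so large that $r/(2s+r)\le\epsilon$.
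\end{proof}

\subsection{Online-to-batch conversion}

Let $\hat f_t(x)$ be the prediction that PISTOU would make in round $t$ on input $x$, and put $\bar f_n=\frac1n\sum_{t=1}^n\hat f_t$.

\begin{corollary}
Let $(X,Y),(x_1,y_1),\dots,(x_n,y_n)$ be i.i.d.\ from any distribution with $\|X\|,\|Y\|\le1$. With $\lambda=\bar d$,
\[
\E\|\bar f_n(X)-Y\|^2-\inf_{(f,W)\in\cF(r,s,L)}\E\|f(WX)-Y\|^2\le C\Big(\frac{\bar d}n\log\Big(1+\frac n{\bar d^{\,2}}\Big)+n^{-2s/(2s+r)}\Big).
\]
\end{corollary}

\begin{proof}
The function $\hat f_t$ is independent of $(x_t,y_t)$. Hence, by convexity, $\E\|\bar f_n(X)-Y\|^2\le\frac1n\sum_t\E\|\hat y_t-y_t\|^2$. Now take expectations in \eqref{eq:rate} for a fixed pair $(f,W)$.
\end{proof}

\section{Lower bounds}

The following two results are proved in Appendix~\ref{app:lower}. The first shows that no algorithm, efficient or not, improves on \eqref{eq:rate}.

\begin{proposition}\label{prop:minimax}
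There are $L_0,c>0$, depending only on $(r,s)$, such that the following holds for $L\ge L_0$, $d,K\ge r$ and $n\ge1$. Every algorithm has worst-case expected regret on $\cF(r,s,L)$ at least
\[
c\big(\bar d\log(1+n/\bar d^{\,2})+n^{r/(2s+r)}\big).
\]
\end{proposition}

The second uses the standard assumption that learning parities with noise (LPN) is hard \cite{BFKL}, in its decision form. Let $T\subset\{1,\dots,d\}$ be a uniformly random set. A noisy parity sample is a pair $(\xi,y)$, where $\xi$ is uniform in $\{\pm1\}^d$ and $y$ is $\prod_{i\in T}\xi_i$ flipped with probability $1/4$. The assumption is that no randomized polynomial-time algorithm distinguishes, with constant advantage, a stream of such samples from a stream with independent uniform labels.

\begin{proposition}\label{prop:lpn}
Let $r=K=1$ and $\|W\|\le1$. Fix $\epsilon>0$, $s\ge3$ and $\alpha\in(0,1)$. Under the LPN assumption, no algorithm with running time $\poly(n,d)$ has expected regret $\poly(d)\,n^{1-\epsilon}$ against either of the following classes of links on $[-2,2]$:
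\begin{itemize}
\item[(a)] the links with $\|f\|_{H^s}\le C_s$ and $f'\ge d^{-s}/40$, where $C_s$ is a suitable constant;
\item[(b)] the links with $|f(0)|\le1$, $\frac12\le f'\le\frac32$ and $|f'(z)-f'(z')|\le|z-z'|^\alpha$.
\end{itemize}
\end{proposition}

By (a), smoothness and monotonicity do not suffice without a uniform lower bound on the slope. By (b), a bi-Lipschitz link needs essentially two derivatives.

\section{Conclusion and future work}

For smooth and stably injective links, improper learning removes the computational cost of non-convexity up to a polynomial, and loses nothing in the rate. This holds with an unknown link, several indices, any number of outputs and adversarial data.

The result is theoretical. The constants are large, the running time is far from that of AIOLI, and we report no experiments. A version with nearly linear time in $n$ would be valuable. The smoothness threshold is also not settled. For $r=1$ there is a gap between Proposition~\ref{prop:lpn}(b) and $H^3$, and we do not know whether the required smoothness must grow with $r$. Finally, the logarithmic loss with an unknown link remains to be treated.

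\appendix

\section{Notation and standard facts}\label{app:notation}

Since $r$ and $s$ are integers, $s-r/2\ge5/2$. We use the following facts \cite{AF,BS,IKT}, in which $\sigma>r/2$ is an integer.
\begin{itemize}
\item[(S1)] If $q\in H^s(\cB_2)$, then $q$ and its derivatives of order at most two are bounded and $\frac12$-H\"older, with constants at most $C_{r,s}\|q\|_{H^s}$.
\item[(S2)] If $D$ is a cube of side $\delta$ and $q\in H^\sigma(D)$, then some polynomial $P$ of degree less than $\sigma$ satisfies $\sup_D|q-P|\le C_{r,\sigma}\,\delta^{\sigma-r/2}\|q\|_{H^\sigma(D)}$.
\item[(S3)] On a ball of fixed radius, $\|qq'\|_{H^j}\le C\|q\|_{H^\sigma}\|q'\|_{H^j}$ for $0\le j\le\sigma$. If $|q|\ge c>0$, then $\|1/q\|_{H^\sigma}$ is bounded in terms of $c$ and $\|q\|_{H^\sigma}$.
\end{itemize}
A bound that is linear in a Sobolev norm extends to vector-valued functions with the same constant, by summing squares over the coordinates. This is why no constant depends on $K$. We also need a dimension-free form of the Weierstrass theorem.
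\begin{itemize}
\item[(S4)] Let $q:\cB_1\to\R^K$ be bounded and $\frac12$-H\"older, with constants at most $C$. For every $\epsilon>0$, $q$ is uniformly within $\epsilon$ of a polynomial whose degree and coefficient norms are bounded in terms of $r,C,\epsilon$ only.
\end{itemize}
To see this, take the tensor Bernstein polynomial of $q\circ\operatorname{proj}$ on $[-1,1]^r$, of degree $N$ in each variable. Its value at $z$ is the mean of $q(\operatorname{proj}Z)$ for a random $Z$ with $\E\|Z-z\|^2\le r/N$. So its error is at most $C(r/N)^{1/4}$.

\medskip
Using (S1), we fix $C_0$ so that $\|g\|_{H^s(\cB_2)}\le3L$ implies $\sup\|g\|\le C_0-1$.

Finally, put $\vartheta_j=n2^{-j(2s+r)}$, so that $\omega_j^2=2^{-2js}/\min\{1,\sqrt{\vartheta_j}\}$. Then
\begin{equation}\label{eq:sums}
\sum_{j\ge0}2^{jr}\min\{1,\sqrt{\vartheta_j}\}\le C\nu_n,\qquad\sum_{j\ge0}2^{jr}\log\big(1+\max\{\vartheta_j,\sqrt{\vartheta_j}\}\big)\le C\nu_n .
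\end{equation}
Indeed, let $j_*$ be the real number with $2^{j_*r}=\nu_n$, so that $\vartheta_j=2^{(j_*-j)(2s+r)}$. For $j\le j_*$, the terms of both sums are at most $C\nu_n2^{-(j_*-j)r}(1+j_*-j)$. For $j>j_*$, they are at most $\nu_n2^{-(j-j_*)(s-r/2)}$.

\section{Proof of the main theorem}\label{app:main}

Fix the observations and $(f,W)\in\cF(r,s,L)$. Let $e=f(Wx)-m$ and $\cE=\sum_t\E_t\|e\|^2$. The virtual outputs are shared by all the projections, so
\[
\E_\Pi\sum_t\E_t\|\Pi e\|^2=\cE .
\]
By Lemma~\ref{lem:proj} and Markov's inequality, each of the following conditions fails for at most a quarter of the matrices:
\[
\Pi\text{ is good for }f,\qquad\sum_t\E_t\|\Pi e\|^2\le4\cE,\qquad\Psi_n^\Pi\le4\,\E_{\Pi'}\Psi_n^{\Pi'} .
\]
Fix a matrix $\Pi$ that satisfies all three, and take $w$ from Lemma~\ref{lem:lin}. Since $\|y-m\|\le2$, that lemma gives
\begin{equation}\label{eq:m1}
2\sum_t\E_t\langle y-m,e\rangle\le2\sum_t\E_t\langle y-m,(\Phi w)\phi\rangle+\frac\cE4+C .
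\end{equation}
It also gives $\sum_t\E_t\|\Phi w\|^2\le C_2(\cE+1)$ for a constant $C_2$. Evaluate the objective of \eqref{eq:Psi} at $w/(4C_2)$ and multiply by $4C_2$. This yields
\begin{equation}\label{eq:m2}
2\sum_t\E_t\langle y-m,(\Phi w)\phi\rangle\le4C_2\Psi_n^\Pi+\frac{\cE+1}4+\frac{G^2}{C_2}\|w\|^2 .
\end{equation}
Now combine \eqref{eq:identity}, \eqref{eq:m1} and \eqref{eq:m2} with Lemma~\ref{lem:pot} and the bound on $\|w\|^2$:
\[
R_n(f,W)\le C\big(\lambda+\Gamma_n(\lambda)+\nu_n\big)-\frac\cE2 .
\]
This proves the first claim.

For the second, concavity of the logarithm gives $\Gamma_n(\lambda)\le d\log(1+n/(d\lambda))\le n/\lambda$. If $\bar d=d$, use the first bound. Otherwise $\bar d=\lfloor\sqrt n\rfloor$, and the second bound is at most $4\bar d$. In both cases $n\ge\bar d^{\,2}$, so $\bar d\le\bar d\log_2(1+n/\bar d^{\,2})$, and \eqref{eq:rate} follows.\qed

\section{Lemmas}\label{app:lemmas}

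\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Write $\Pi_{il}=\epsilon_{il}/\sqrt k$. For $v,v'\in\R^K$,
\[
\langle\Pi v,\Pi v'\rangle-\langle v,v'\rangle=\frac1k\sum_{i=1}^k\sum_{l<l'}\epsilon_{il}\epsilon_{il'}(v_lv'_{l'}+v_{l'}v'_l).
\]
By $4$-wise independence, the products $\epsilon_{il}\epsilon_{il'}$ are centered and orthonormal. The left side therefore has mean zero and second moment at most $2\|v\|^2\|v'\|^2/k$. In particular $\E_\Pi\|\Pi f\|_{H^s}^2\le L^2$, so $\|\Pi f\|_{H^s}>3L$ with probability at most $1/9$.

Let $F$ be the operator from the scalar space $H^s(\cB_2)$ to $\R^K$ given by $Fq=(\langle f_l,q\rangle_{H^s})_{l\le K}$. Its Hilbert--Schmidt norm is $\|f\|_{H^s}\le L$. Let $\delta_z\in H^s$ represent evaluation at $z$. Then $f(z)=F\delta_z$, and $\|\delta_z-\delta_{z'}\|_{H^s}\le C_{r,s}\|z-z'\|$ by (S1).

Put $Z=F^*(\Pi^\top\Pi-\Id)F$. Summing the second-moment bound over pairs of elements of an orthonormal basis gives $\E_\Pi\|Z\|^2\le2L^4/k$. With probability at least $7/8$ we thus have $\|Z\|\le4L^2/\sqrt k$. In that case, for all $z,z'$,
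\[
\|\Pi f(z)-\Pi f(z')\|^2\ge\Big(\frac1{L^2}-\frac{4C_{r,s}^2L^2}{\sqrt k}\Big)\|z-z'\|^2 .
\]
Choose $k\ge r$ so that the bracket is at least $1/(4L^2)$, and note that $1/9+1/8<1/4$.
\end{proof}

The next lemma describes what the features can represent.

\begin{lemma}\label{lem:approx}
Let $(Q,I)$ be a chart and let $q$ map $Q_I$ to a Euclidean space. Set $\tilde q(p)=q(p_I)$ for $p\in Q$, and $\tilde q(p)=0$ otherwise.
\begin{itemize}
\item[(i)] If $\|q\|_{H^s}=O(1)$, there is a linear map $M$ with $\|M\|^2=O(\nu_n)$ and $\sup_p\|M(\omega_j\psi_j(p))_j-\tilde q(p)\|=O(1/n)$.
\item[(ii)] If $\|q\|_{H^{s-1}}=O(1)$, there is a linear map $M$ with $\|M\|=O(1)$ and $\sup_p\|M(2^{-j}\psi_j(p))_j-\tilde q(p)\|=O(1/n)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\sigma\in\{s-1,s\}$, and suppose first that $q$ is scalar. Let $P_j$ be the piecewise polynomial obtained by applying (S2) on each cube of level $j$. Put $P_{-1}=0$.

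If $D$ has level $j\ge1$ and parent $D'$, then $P_j-P_{j-1}$ is a polynomial on $D$, bounded by $C2^{-j(\sigma-r/2)}\|q\|_{H^\sigma(D')}$. For $j=0$ the same bound holds with $D'=Q_I$, by Sobolev embedding. Norms on polynomials of degree less than $s$ are equivalent, so the bound also holds for the coefficients in the rescaled monomials.

We sum squares over $D$, each parent being counted $2^r$ times, and then over the coordinates of a vector-valued $q$. This gives linear maps $M_j$ with
\[
\|M_j\|^2\le C2^{-j(2\sigma-r)},\qquad\sup_p\Big\|\sum_{j\le J}M_j\psi_j(p)-\tilde q(p)\Big\|\le C2^{-J(\sigma-r/2)}\le\frac Cn .
\]
For (i), take $M=(M_j/\omega_j)_j$ and use the first sum in \eqref{eq:sums}. For (ii), take $M=(2^jM_j)_j$ and use $2(s-1)-r\ge3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Write $g=\Pi f$, $z=Wx\in\cB_1$ and $p=\Pi m$, so that $\Pi e=g(z)-p$. We take $h\le1/2$. The constants in Steps 1 and 2 do not depend on $h$ or $\kappa$, which are fixed in Step 3.

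\medskip\noindent\emph{Step 1: local inverses.} Call a tile $Q$ \emph{near} if its distance to $g(\cB_1)$ is at most $h$. A near tile meets the ball of radius $C_0$. For each near tile, choose $z_Q\in\cB_1$ such that $\|p-g(z_Q)\|\le(\sqrt k+1)h$ for all $p\in Q$.

The singular values of the Jacobian $Dg(z_Q)$ lie in $[1/(2L),C]$. By the Cauchy--Binet formula, some set $I$ of $r$ coordinates has $|\det Dg_I(z_Q)|\ge c$. Hence the least singular value of $Dg_I(z_Q)$ is at least $2c_1$, for a constant $c_1>0$. By (S1), there is a constant $\rho\in(0,1)$ such that $\|Dg_I-Dg_I(z_Q)\|_{\rm op}\le c_1$ on the open ball $U$ of center $z_Q$ and radius $\rho$.

By the inverse function theorem in its contraction form, $g_I|_U$ has a $C^1$ inverse $\gamma$, which is $c_1^{-1}$-Lipschitz. Its domain contains the open ball of radius $c_1\rho$ around $g_I(z_Q)$. We require
\[
(\sqrt k+1)h<\min\{c_1\rho,\ \rho/(4L)\}.
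\]
Then $\gamma$ is defined on $Q_I$. For $p\in Q$, put $\zeta=\gamma(p_I)$ and $\Delta=z-\zeta$. We claim that
\begin{equation}\label{eq:Delta}
\|\zeta-z_Q\|\le Ch,\qquad\|\Delta\|\le C_1\|\Pi e\|
\end{equation}
for a constant $C_1$. The first bound holds because $\gamma$ is Lipschitz. For the second, if $z\in U$ then $\|\Delta\|\le c_1^{-1}\|g_I(z)-p_I\|$. If $z\notin U$, then $\|g(z)-p\|\ge\rho/(2L)-\rho/(4L)$, while $\|\Delta\|\le3$.

\medskip\noindent\emph{Step 2: regularity.} We show that
\begin{equation}\label{eq:reg}
\|\gamma\|_{H^s(Q_I)}+\|f\circ\gamma\|_{H^s(Q_I)}+\max_i\|(\partial_if)\circ\gamma\|_{H^{s-1}(Q_I)}\le C .
\end{equation}
By Cramer's rule and (S3) with $\sigma=s-1$, the entries of $(Dg_I)^{-1}$ are bounded in $H^{s-1}(U)$. By (S3) again, the operators $X_i=\sum_l[(Dg_I)^{-1}]_{li}\,\partial_l$ are bounded from $H^j(U)$ to $H^{j-1}(U)$ for $1\le j\le s$.

The chain rule gives $\partial_i(q\circ\gamma)=(X_iq)\circ\gamma$. A change of variables gives $\|q\circ\gamma\|_{L^2(Q_I)}\le C\|q\|_{L^2(U)}$. By induction, $\|q\circ\gamma\|_{H^j(Q_I)}\le C\|q\|_{H^j(U)}$ for $j\le s$. Applying this to the coordinates of the identity, of $f$ and of $\partial_if$ proves \eqref{eq:reg}.

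\medskip\noindent\emph{Step 3: the surrogate.} Suppose that $p$ lies in a near tile $Q$. Taylor's formula reads
\[
e=f(\zeta)-m+\sum_i\Delta_i\,\partial_if(\zeta)+\sum_{i,l}\Delta_i\Delta_lV_{il}(\zeta,z),\qquad V_{il}(\zeta,z)=\int_0^1(1-\tau)\,\partial_{il}f\big(\zeta+\tau(z-\zeta)\big)\,d\tau .
\]
By (S1), each $V_{il}$ is bounded and $\frac12$-H\"older. Let $\epsilon_0=1/(128\,rC_1^2)$. Using \eqref{eq:Delta}, fix $h$ so small that also $\|V_{il}(\zeta,z)-V_{il}(z_Q,z)\|\le\epsilon_0$. By (S4), choose polynomials $P_{Q,il}$ within $\epsilon_0$ of $V_{il}(z_Q,\cdot)$ on $\cB_1$. Define
\[
R_{Q,i}=\partial_if(\zeta)+\sum_l(z_l-\zeta_l)P_{Q,il}(z),\qquad\hat e=f(\zeta)-m+\sum_i\Delta_iR_{Q,i}.
\]
Then $\|e-\hat e\|\le2\epsilon_0r\|\Delta\|^2\le\|\Pi e\|^2/64$.

Call $p$ \emph{far} if it lies in no near tile. In that case $\|\Pi e\|\ge h$. By (S4), choose a polynomial $P_0$ within $h^2/64$ of $f$ on $\cB_1$, and put $\hat e=P_0(z)-m$ for far $p$. In all cases,
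\begin{equation}\label{eq:ehat}
\|e-\hat e\|\le\|\Pi e\|^2/64 .
\end{equation}
Fix $\kappa$ strictly larger than the degree bounds given by (S4).

\medskip\noindent\emph{Step 4: the large factors.} For $|\beta|\le\kappa$, the monomial $z^\beta$ equals $\langle\theta_\beta,(1,x)^{\otimes\kappa}\rangle$. Here $\theta_\beta$ is a tensor product of copies of $(1,0)$ and of $(0,W_i)$, where $W_i$ are the rows of $W$. So $\|\theta_\beta\|\le1$.

By \eqref{eq:reg}, $R_{Q,i}$ is a sum of $O(1)$ terms $q(p_I)z^\beta$, with $q$ valued in $\R^K$ and $\|q\|_{H^{s-1}}=O(1)$. Apply Lemma~\ref{lem:approx}(ii) to each $q$ and tensor the resulting map with $\theta_\beta^\top$. This gives matrices $T_{Q,i}$ of norm $O(1)$, independent of $(x,m)$, such that
\[
\|T_{Q,i}\,\phi-R_{Q,i}\|\le C/n\qquad\text{whenever }p\in Q .
\]
Similarly, the constant coordinate in \eqref{eq:phi} gives a matrix $T_0$ of norm $O(1)$ with $T_0\phi=P_0(z)$.

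\medskip\noindent\emph{Step 5: the small factors.} Define the matrix-valued function
\[
\Xi(x,m)=-m\,\bb_1^\top+\one\{p\text{ far}\}\,T_0+\sum_{Q\text{ near}}\one\{p\in Q\}\Big(f(\zeta)\,\bb_1^\top+\sum_i(z_i-\zeta_i)\,T_{Q,i}\Big).
\]
By Step 4 and $\bb_1^\top\phi=1$, we have $\|\Xi\phi-\hat e\|\le C/n$. We also have
\begin{equation}\label{eq:Xi}
\|\Xi\|\le C(\|e\|+\|\Pi e\|).
\end{equation}
For far $p$, this holds because $\|\Xi\|\le C$ and $\|\Pi e\|\ge h$. Otherwise it follows from \eqref{eq:Delta} and $\|f(\zeta)-m\|\le\|e\|+C\|\Delta\|$.

It remains to write $\Xi$ as $\Phi w$, up to an error $O(1/n)$. There are $O(1)$ terms, of four kinds.
\begin{itemize}
\item The term $-m\bb_1^\top$ is obtained with $a=-1$.
\item The indicator $\one\{p\text{ far}\}=1-\sum_{Q\text{ near}}\one\{p\in Q\}$ is a linear form in $u$ of norm $O(1)$, since $\omega_0=1$.
\item Each $\one\{p\in Q\}z_i$ is a linear form in $\lambda^{-1/2}\psi_0\otimes x$ of norm at most $\sqrt\lambda$.
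\item The functions $\one\{p\in Q\}f(\zeta)$ and $\one\{p\in Q\}\zeta_i$ are covered by Lemma~\ref{lem:approx}(i) and \eqref{eq:reg}.
\end{itemize}
So there is $w$ with $\|w\|^2\le C(\lambda+\nu_n)$ and $\|\Phi w-\Xi\|\le C/n$. Together with \eqref{eq:ehat}, \eqref{eq:Xi} and $\|\phi\|\le G$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
Fix $\Pi$ for the moment and put $\Lambda=4G^2$. Define
\[
\cA_t=\Lambda\,\Id+\sum_{t'\le t}\E_{t'}[\Phi^*\Phi],\qquad A_t=\Lambda\,\Id+\sum_{t'\le t}\E_{t'}[uu^\top].
\]
For a triple of round $t$, let
\[
v=(y-m)\phi^\top,\qquad\hat\Xi=\Phi\hat w_t^\Pi,\qquad\tau=\|\Phi\cA_t^{-1}\Phi^*\|_{\rm op}.
\]
Then $\|v\|\le2G$. Also $\tau\le1/4$, because $\|\Phi\|_{\rm op}^2\le\|u\|^2+1\le G^2$.

\medskip\noindent\emph{Step 1: one round.} We have $\langle y-m,(\Phi w)\phi\rangle=\langle v,\Phi w\rangle$. So the objective defining $\Psi_{t-1}^\Pi$ is maximized at $\hat w_t^\Pi$, and it equals $\Psi_{t-1}^\Pi-\|w-\hat w_t^\Pi\|_{\cA_{t-1}}^2$. Adding round $t$ and maximizing again gives
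\begin{align*}
\Psi_t^\Pi-\Psi_{t-1}^\Pi&=\E_t\big[2\langle v,\hat\Xi\rangle-\|\hat\Xi\|^2\big]+\big\|\E_t\Phi^*(v-\hat\Xi)\big\|^2_{\cA_t^{-1}}\\
&\le\E_t\big[2\langle v,\hat\Xi\rangle-\|\hat\Xi\|^2+\tau\|v-\hat\Xi\|^2\big]\\
&\le\E_t\big[2\langle v,\hat\Xi\rangle-\tfrac12\|\hat\Xi\|^2+8G^2\tau\big].
\end{align*}
Let $\eta=1/(2G^2)$, so that $\frac12\|\hat\Xi\|^2\ge\eta\|\hat\Xi\phi\|^2$. Averaging over $\Pi$ and using \eqref{eq:S} and Jensen's inequality, we get
\[
\E_\Pi\big[\Psi_t^\Pi-\Psi_{t-1}^\Pi\big]\le\E_t\big[2\langle y-m,S_t(m)\rangle-\eta\|S_t(m)\|^2\big]+8G^2\,\E_\Pi\E_t\tau .
\]
Since $y_t$ lies in the unit ball, the iteration \eqref{eq:iter} satisfies
\[
\|m_{t,i+1}-y_t\|^2\le\|m_{t,i}-y_t\|^2-2\eta\langle y_t-m_{t,i},S_t(m_{t,i})\rangle+\eta^2\|S_t(m_{t,i})\|^2 .
\]
Summing over $i$ shows that $\E_t[2\langle y-m,S_t(m)\rangle-\eta\|S_t(m)\|^2]\le1/(\eta n)$. As $\Psi_0^\Pi=0$, we obtain
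\begin{equation}\label{eq:p1}
\E_\Pi\Psi_n^\Pi\le2G^2+8G^2\,\E_\Pi\sum_t\E_t\tau .
\end{equation}

\medskip\noindent\emph{Step 2: the leverage $\tau$ does not involve the dimension of the labels.} Let
\[
\sigma_t=\Lambda+\min_N\Big\{\Lambda\|N\|^2+\sum_{t'\le t}\E_{t'}\|m\bb_1^\top-Nu\|^2\Big\},
\]
and let $N_t$ be the minimizer. For $w=(M,a)$, completing the square in $M$ gives
\[
\|w\|_{\cA_t}^2=\|(M+aN_t)A_t^{1/2}\|^2+a^2\sigma_t .
\]
Also $\Phi w=(M+aN_t)u+a(m\bb_1^\top-N_tu)$. By the Cauchy--Schwarz inequality,
\[
\tau=\sup_{w\ne0}\frac{\|\Phi w\|^2}{\|w\|^2_{\cA_t}}\le u^\top A_t^{-1}u+\frac{\|m\bb_1^\top-N_tu\|^2}{\sigma_t}.
\]
Using $N_t$ as a candidate in the definition of $\sigma_{t-1}$ gives $\E_t\|m\bb_1^\top-N_tu\|^2\le\sigma_t-\sigma_{t-1}$. Concavity of $\log\det$ gives $\E_t[u^\top A_t^{-1}u]\le\log\det A_t-\log\det A_{t-1}$. Since $\sigma_0=\Lambda$ and $\sigma_n\le\Lambda+n$, it follows that
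\begin{equation}\label{eq:p2}
\sum_t\E_t\tau\le\log\det(A_n/\Lambda)+\log(1+n).
\end{equation}

\medskip\noindent\emph{Step 3: the determinant.} By Fischer's inequality, $\log\det(A_n/\Lambda)$ is at most the sum of the log-determinants of the diagonal blocks that correspond to \eqref{eq:u}.
\begin{itemize}
\item The constant coordinate contributes at most $\log(1+n)$.
\item Since $\psi_0\psi_0^\top\preceq\Lambda\,\Id$, the block $\lambda^{-1/2}\psi_0\otimes x$ contributes at most $\dim(\psi_0)\,\Gamma_n(\lambda)$.
\item The block $\omega_j\psi_j$ has dimension at most $C2^{jr}$, and its data matrix has trace at most $Cn\omega_j^2$. It contributes at most $C2^{jr}\log(1+n\omega_j^22^{-jr})$.
\end{itemize}
We have $n\omega_j^22^{-jr}=\max\{\vartheta_j,\sqrt{\vartheta_j}\}$, so the last contributions add up to $O(\nu_n)$ by \eqref{eq:sums}. Finally $\log(1+n)\le C\nu_n$, and the lemma follows from \eqref{eq:p1} and \eqref{eq:p2}.
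\end{proof}

\section{Efficient implementation of PISTOU}\label{app:impl}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
For fixed $a$, problem \eqref{eq:ridge} is a ridge regression on the inputs $u_i$, with weights $1/n$ and labels
\[
Y_i=(y_i-m_i)\phi_i^\top-a\,m_i\bb_1^\top .
\]
Its solution satisfies $Mu=\sum_i\alpha_iY_i$, and its value is $4G^2\big(a^2+\sum_{i,i'}H_{ii'}\langle Y_i,Y_{i'}\rangle\big)$. Since $\bb_1^\top\phi_i=1$, this quadratic in $a$ is minimized at $\hat a$. Multiplying $Mu+\hat am\bb_1^\top$ by $\phi$ gives the formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
The inner products between inputs cost $O(n^2d)$ in total. Now fix $\Pi$. There are $n^2$ virtual outputs, and for each of them the vectors $\psi_j$ have $O(\log(2n))$ nonzero entries altogether. Since $\langle(1,x)^{\otimes\kappa},(1,x')^{\otimes\kappa}\rangle=(1+x^\top x')^\kappa$, each inner product between features costs $O(\log(2n))$.

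One evaluation of the formula of Lemma~\ref{lem:kernel} then costs $O(n^4+n^2K)$, and there are $n^2$ evaluations. In each round $H$ gains $n$ rows and columns, and block inversion updates it in $O(n^5)$ operations. Computing $\hat a$ takes $O(n^4)$ operations per round, given inner products in $\R^K$ that cost $O(n^4K)$ overall. The total is $O(n^6+n^4K)$ for each of the $O(K^2)$ projections.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
We use the van Trees inequality \cite{GiL}, as \cite{GGHS} did for linear regression. Consider the links $f(z)=(z/4+q(z)\bb_1,\,0)\in\R^r\times\R^{K-r}$, where $|q|$, $\|\nabla q\|$ and all partial derivatives of $q$ of order at most $s$ are bounded by $1/8$. These links satisfy \eqref{eq:class} for some $L_0(r,s)$.

Draw the first coordinate of $y_t$ in $\{\pm\frac12\}$ with mean $f_1(Wx_t)\in[-\frac38,\frac38]$. Let the other coordinates equal those of $f(Wx_t)$. Then $\|y_t\|\le1$, and the expected regret is at least $\sum_t\E(\hat y_{t,1}-f_1(Wx_t))^2$.

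Suppose that at $N\le n$ inputs the first mean can be varied independently over intervals of length $2\delta$, without changing the other coordinates. Give each mean a rescaled $\cos^2$ prior, and present each input $\lfloor n/N\rfloor$ times. Any remaining rounds repeat one of the inputs. The Fisher information is $\pi^2/\delta^2$ for each prior and $O(1)$ for each label. By van Trees, the expected regret is at least
\[
cN\sum_{i=0}^{\lfloor n/N\rfloor-1}\frac1{i+\delta^{-2}}\ \ge\ cN\log\big(1+\delta^2\lfloor n/N\rfloor\big).
\]

First take $q=0$, the inputs $\bb_1,\dots,\bb_{\bar d}$, and $W=\bb_1\theta^\top$. Here $|\theta_i|\le\bar d^{-1/2}$ for $i\le\bar d$, and the other entries of $\theta$ vanish. Then $N=\bar d$ and $\delta=\bar d^{-1/2}/4$, which gives $c\,\bar d\log(1+n/\bar d^{\,2})$.

Next take $W=(\Id_r,0)$ and $N=\lfloor\nu_n\rfloor$ points of $\cB_1$ that are $cN^{-1/r}$-separated. Let $q$ be a sum of disjoint smooth bumps centered at these points, with heights in $[-\delta,\delta]$ for $\delta=c'N^{-s/r}$. If $c'$ is small enough, $q$ satisfies the required bounds. Since $\delta^2\lfloor n/N\rfloor\ge c$, this gives $c\nu_n$. The larger of the two lower bounds is at least half their sum.
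\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lpn}]
We hide a parity in a function of one linear form, an idea that goes back to \cite{KKMS} and is also used in \cite{GKKT}. Given a sample $(\xi,y)$, set $x=\xi/\sqrt d$. For $\tau\le1/d$, let $W$ be $\tau\sqrt d$ times the indicator of $T$. Then $\|W\|\le1$ and $z=Wx=\tau\sum_{i\in T}\xi_i$. The function
\[
\chi(z)=\cos\Big(\frac\pi2\Big(|T|-\frac z\tau\Big)\Big)
\]
satisfies $\chi(Wx)=\prod_{i\in T}\xi_i$. Let $f(z)=\beta z+\delta\chi(z)$, with the following parameters.
\begin{itemize}
\item[(a)] Take $\tau=1/d$, $\delta=d^{-s}/16$ and $\beta=2\delta/\tau$. Then $\|f\|_{H^s}\le C_s$ and $f'\ge(2-\pi/2)\delta/\tau\ge d^{-s}/40$.
\item[(b)] Take $\tau=(32d)^{-1/(1-\alpha)}$, $\delta=\tau^{1+\alpha}/8$ and $\beta=1$. Then $|f'-1|\le\pi/16$, and
\[
|f'(z)-f'(z')|\le\tfrac\pi8\,\tau^\alpha\min\{1,|z-z'|/\tau\}\le|z-z'|^\alpha .
\]
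\end{itemize}
In both cases $1/\delta=\poly(d)$, $\delta\le1/4$ and $\beta^2\tau^2d\le\delta/4$.

With probability $1-o(1)$ we have $|T|\ge2$. Then $z$ is uncorrelated with $\chi(z)$ and with $y$. For noisy parity samples $\E[y\chi(z)]=1/2$, so
\[
\E(f(Wx)-y)^2=1-\delta+\delta^2+\beta^2\tau^2|T|\le1-\delta/2 .
\]
Suppose that an algorithm as in the statement exists, and clip its predictions to $[-1,1]$. For a suitable $n=\poly(d)$, its expected average loss on noisy parity samples is at most $1-\delta/4$. On uniform labels, its expected average loss is at least $1$. The losses lie in $[0,4]$. By Hoeffding's inequality, averaging over $\lceil d/\delta^2\rceil$ independent runs distinguishes the two cases with probability $1-o(1)$. This takes polynomial time and contradicts the LPN assumption.
\end{proof}

\end{document}
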